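# The Stencil Cost of Exact Rotation Equivariance for Band-Limited Spherical Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical convolutions built from partial differential operators (PDOs) are usually only approximately rotation equivariant once they are discretized. We determine how many samples a single linear layer must read at each vertex to be exactly equivariant on signals of degree at most $L$.

For the second-order filters of PDO-eS²CNNs, $6L+1$ samples suffice on an icosahedral mesh with $O(L^2)$ vertices. At least $6L-18$ are necessary at every vertex of every mesh, provided that the second-order part is anisotropic and there are at least five orientation channels.

We then consider all filters whose angular frequencies are at most $L/2$ and are resolved by the orientation channels. Each has a differential order $k\le L$, counting derivatives at a point and at its antipode. For $k\ge1$ and large $L$, the least average stencil size over meshes with at most $c_0L^3$ vertices is $\Theta(kL)$, where $c_0>0$ is an absolute constant. In this setting, only PDOs of bounded order have exact stencils of size $O(L)$, while any nontrivial isotropic blur needs $\Omega(L^2)$. The restriction on the mesh is sharp up to a constant factor: with $O(L^3)$ vertices, the cost of the Funk transform falls from $\Theta(L^2)$ to at most $2L+1$.

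## Introduction

Panoramic images, climate fields and sky maps are functions on the sphere, and a network that processes them should respond predictably to rotations. Harmonic convolutions do so exactly on band-limited signals, but they read the whole sphere (Cohen et al. 2018; Esteves et al. 2018). Mesh convolutions read a few samples per vertex, and their equivariance is approximate.

Shen et al. (2021) quantify this approximation for PDO-eS²CNNs. Their filters are rotated PDOs of order two, and the derivatives are estimated from neighboring vertices by least squares. For the input layer they prove an equivariance error $O(\rho)$, where $\rho$ is the mesh width.

This leaves two questions about the limits of their approach. First, how large must the stencil be for the error to disappear on band-limited inputs? Fitting a general polynomial of degree $L$ takes $(L+1)^2$ samples. Second, could another family of filters reach zero error more cheaply than PDOs?

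We answer both questions for a single linear layer acting on signals of degree at most $L$. The mesh, the shapes of the stencils and the weights may all be chosen freely. We prove the following.

- **The cost of PDO filters.** With at least five orientation channels, a filter of Shen et al. with an anisotropic second-order part needs at least $6L-18$ samples per vertex. On a mesh of size $O(L^2)$, $6L+1$ suffice.
- **The cost of general filters.** Suppose that the angular frequencies of the filter are at most $L/2$ and are resolved by the orientation channels. For large $L$, the optimal average stencil size on meshes with at most $c_0L^3$ vertices is within absolute constant factors of $kL$, where $k\ge1$ is the differential order. Under these assumptions, sparsity and exact equivariance together force the PDO parameterization, up to the antipodal map.
- **A sharp threshold.** The preceding statement fails if $c_0$ is replaced by a large constant.

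The lower bounds concern exact equivariance and the number of samples on which an output depends. They do not apply to approximate layers, and they do not bound the running time of factorized algorithms such as fast transforms.

After reviewing earlier work and fixing the model, we state the lower bounds in Exactly Equivariant Layers and the matching constructions in Implementation. All proofs are in the Supplementary Material.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal S^2$, $n$ | Unit sphere, north pole | $Z(\gamma)$ | Rotation about the polar axis |
| $\Pi_L$ | Signals of degree at most $L$ | $\Omega$ | Mesh vertices |
| $N$ | Number of orientations | $R_{P,l}$ | The $l$-th frame at $P$ |
| $\widetilde\Psi$ | Discrete layer | $S_P$ | Stencil at $P$ |
| $\kappa$, $\kappa_j$ | Filter, its angular components | $J$, $\operatorname{ord}\kappa$ | Angular bandwidth, differential order |

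Table 1: Notation.

## Related Work

Harmonic methods evaluate convolutions exactly through sampling theorems (Cohen et al. 2018; Esteves et al. 2018; Cobb et al. 2021), and McEwen (2026) gives a unified description of the continuous operators. Spatial methods use PDOs (Jiang et al. 2019; Shen et al. 2021), graph Laplacians (Defferrard et al. 2020), or quadrature of localized kernels (Ocampo, Price, and McEwen 2023). Williamson, Jeffrey, and Whiteway (2026) obtain exact equivariance whenever their quadrature is exact, and for this purpose treat a localized filter as having an effective band limit. We know of no earlier result that determines the stencil size of exact spherical layers over arbitrary meshes.

In the continuous domain, Peetre (1960) showed that linear operators which do not enlarge supports are locally differential operators. Our Theorem 2 has a similar conclusion, but it assumes only that few samples are read, wherever they lie.

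Davydov and Schaback (2018) study polynomially exact differentiation formulas that minimize weighted norms of the coefficients on given nodes. Minimizing the number of nodes is a tensor rank problem, related to the ranks of monomials (Carlini, Catalisano, and Geramita 2012; Ballico et al. 2019). Here the nodes must be real points of the sphere, and one mesh must serve all vertices at once. Differentiation by trigonometric interpolation along circles, which we use for the upper bounds, is classical (Merilees 1973).

Our lower bounds combine two existing tools. The first is the study of the common factor of the polynomials vanishing on a finite set, familiar from Cayley–Bacharach theory (Ellia and Peskine 1990; Eisenbud, Green, and Harris 1996). The second is the bound on repeated distances on a sphere (Clarkson et al. 1990). Our threshold example uses the construction of Erdős, Hickerson, and Pach (1989), which turns point–line incidences into orthogonal pairs, with the grid of Elekes (2002).

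## Prior Knowledge

### Signals and Discrete Layers

Let $L\ge1$, and let $\Pi_L$ be the space of complex polynomials of degree at most $L$ restricted to $\mathcal S^2$. It is spanned by the spherical harmonics of degree at most $L$ and has dimension $(L+1)^2$. Rotations act by $\pi_Rs=s\circ R^{-1}$.

A *mesh* is any nonempty finite set $\Omega\subset\mathcal S^2$. For each $P\in\Omega$, fix a rotation $\bar P$ with $\bar Pn=P$, and define the frames
$$R_{P,l}=\bar P\,Z(2\pi l/N),\qquad l=0,\dots,N-1.$$
A *layer* is a linear map
$$\widetilde\Psi[s](P,l)=\sum_{Q\in\Omega}W(P,l,Q)\,s(Q).$$
Its *stencil* $S_P$ consists of the points $Q$ such that $W(P,l,Q)\ne0$ for some $l$. The input layer of Shen et al. has this form, with $|S_P|\le7$. We allow complex weights. For real filters, taking real parts gives real weights in all our constructions.

### Exact Equivariance

A layer is *exactly equivariant on $\Pi_L$* if
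$$\widetilde\Psi[\pi_Rs](P',l')=\widetilde\Psi[s](P,l)\qquad\text{whenever }s\in\Pi_L\text{ and }RR_{P,l}=R_{P',l'}.$$
This compares only outputs that the layer actually computes, so no interpolation is involved.

The condition says that the functional $s\mapsto\widetilde\Psi[s\circ R_{P,l}^{-1}](P,l)$ does not depend on $(P,l)$. It is therefore equivalent to the existence of a linear functional $\kappa$ on $\Pi_L$ such that
$$\widetilde\Psi[s](P,l)=\kappa(s\circ R_{P,l})\qquad(s\in\Pi_L).\tag{1}$$
We call $\kappa$ a *filter* and say that the layer *realizes* it. The outputs are then samples of the equivariant map $\Psi[s](R)=\kappa(s\circ R)$.

### Angular Bandwidth and Differential Order

Every filter is the sum of its angular components
$$\kappa_j(s)=\frac1{2\pi}\int_0^{2\pi}e^{-ij\gamma}\kappa(s\circ Z(\gamma))\,d\gamma,\qquad |j|\le L.$$
Its *angular bandwidth* $J$ is the largest $|j|$ with $\kappa_j\neq0$. The orientation channels *resolve* the filter if $N\ge2J+1$.

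The *differential order* $\operatorname{ord}\kappa$ is the least $k\ge0$ such that
$$\kappa(s)=D_+s(n)+D_-s(-n)\qquad(s\in\Pi_L)$$
for some PDOs $D_\pm$ of order at most $k$. The second term is needed because the antipodal map commutes with rotations. We show in (3) that every filter has order at most $L$.

## Exactly Equivariant Layers

### PDO Filters

The filters of Shen et al. are
$$\kappa(s)=\left(w_1+w_2\partial_x+w_3\partial_y+w_4\partial_x^2+w_5\partial_x\partial_y+w_6\partial_y^2\right)s(n),\tag{2}$$
in the chart $(x,y)\mapsto(x,y,\sqrt{1-x^2-y^2})$. They have $J\le2$. We call the second-order part *anisotropic* if $(w_4-w_6,w_5)\ne(0,0)$.

**Theorem 1** *Let $1\le k\le L/2$ and $N\ge2k+1$. Let $\kappa(s)=Ds(n)$, where $D$ has order at most $k$ and $\kappa_k\ne0$. On every mesh, every layer realizing $\kappa$ satisfies*
$$|S_P|\ge2(k+1)(L-k-1)\qquad\text{for all }P\in\Omega.$$
*In particular, for $L\ge4$ and $N\ge5$, a filter (2) with an anisotropic second-order part needs $|S_P|\ge6L-18$.*

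### General Filters

No bound of order $kL$ can hold vertex by vertex for general filters. The average over a circle centered at $P$ has order at least $L-1$, yet $2L+1$ samples on that circle determine it. The next theorem shows that a heavily sampled circle is the only way to obtain such a saving. Moreover, one radius works for all vertices that obtain it, and a small mesh cannot supply so many circles.

**Theorem 2** *Let $\kappa$ have order $k$ and angular bandwidth $J\le L/2$. Consider a layer that realizes it with $N\ge2J+1$.*

*(a) There is $r\in(0,\pi)$ such that every vertex $P$ with $|S_P|<kL/72$ has more than $L/5$ stencil points at spherical distance exactly $r$ from $P$.*

*(b) There is an absolute constant $c_0>0$ such that, if $|\Omega|\le c_0L^3$, at least half of the vertices satisfy $|S_P|\ge kL/72$.*

Under the assumptions of (b), a layer with average stencil size at most $tL$ has a filter of order at most $144t$.

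At the other extreme, let $\kappa$ be integration against a finite nonnegative measure that is invariant under all $Z(\gamma)$ and has some mass off the poles. This covers every nontrivial isotropic blur, however narrow. Such a filter has $J=0$ and, by (3), order at least $L-1$. On a mesh with $O(L^2)$ vertices and for large $L$, half of the outputs must therefore read a constant fraction of the entire mesh.

## Implementation

### Icosahedral Spherical Mesh

Divide each face of the icosahedron into $\nu^2$ congruent triangles and project the vertices radially onto the sphere. This gives a quasi-uniform mesh $\Omega_\nu$ with $10\nu^2+2$ vertices. Unlike the mesh of Shen et al., it is projected only once, after all subdivision. Our stencils lie along $k+1$ great circles through the vertex.

**Theorem 3** *Let $0\le k\le L$ and $\nu=12L\lceil\sqrt{2k+2}\,\rceil$, so that $|\Omega_\nu|=O((k+1)L^2)$. For every $N$, each filter $Ds(n)$ with $D$ of order at most $k$ is realized on $\Omega_\nu$ with*
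$$|S_P|\le2(k+1)L+1.$$
*The stencils do not depend on $D$. Twice as many samples suffice for every filter with $\operatorname{ord}\kappa\le k$.*

For the filters of Theorem 1, the optimum is thus $2(k+1)L+O(k^2)$. For general filters we obtain the following.

**Corollary 1** *There are absolute constants $C$ and $L_0$ with the following property. Let $L\ge L_0$, let $\kappa$ have order $k\ge1$ and angular bandwidth $J\le L/2$, and let $N\ge2J+1$. Among layers realizing $\kappa$ on meshes with at most $c_0L^3$ vertices, the least average stencil size lies between $kL/144$ and $CkL$.*

The same stencils serve hidden layers, whose inputs are functions on $SO(3)$.

**Proposition 1** *Let $f$ be a linear combination of Wigner functions of degree at most $L$, such that every function $\gamma\mapsto f(RZ(\gamma))$ has trigonometric degree less than $N/2$. For the stencils of size $2(k+1)L+1$ in Theorem 3, the samples $f(R_{Q,l})$ with $Q\in S_P$ and $0\le l<N$ linearly determine all derivatives of $f$ of order at most $k$ at every frame above $P$.*

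Hence, on such inputs, a hidden layer made of left-invariant PDOs of order at most $k$ and convolution over orientations can be evaluated with no spatial or angular error. This statement concerns the linear layer only, since a pointwise activation can raise the band limit.

### Oversampled Meshes

The *Funk filter* averages a signal over the equator. It has $J=0$ and order at least $L-1$, so its cost in Corollary 1 is $\Theta(L^2)$.

**Theorem 4** *For every $L$ and $N$, the Funk filter is realized with $|S_P|\le2L+1$ at all vertices of a mesh with at most $81(2L+1)^3$ vertices.*

Thus enlarging the allowed mesh by a constant factor reduces the optimal stencil size by a factor of order $L$. In particular, the exponent $3$ in Theorem 2 cannot be increased. The meshes in Theorems 3 and 4 lose no information: their samples determine every signal in $\Pi_L$.

### Equivariance Error Analysis

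Theorem 3 gives no bound on the weights, and such a bound is needed for inputs that are not band-limited. Slightly larger stencils provide one.

**Proposition 2** *Every filter (2) is realized on an equiangular mesh with $O(L^2)$ vertices and width $\rho=\Theta(1/L)$, with $|S_P|\le8L+2$ and $\sum_Q|W(P,l,Q)|=O(L^5)$. For every $s\in C^\infty(\mathcal S^2)$ and every $p>0$, these layers satisfy*
$$\sup_{R,P,l}\left|\widetilde\Psi[\pi_Rs](P,l)-\Psi[s](R^{-1}R_{P,l})\right|=O(\rho^p).$$
*The constants depend on the filter coefficients, and the last one also on $s$ and $p$.*

## Conclusions

On band-limited inputs, the discretization error of an anisotropic second-order PDO layer can be removed with $6L+O(1)$ samples per vertex. With at least five orientations, this is optimal. For resolved filters with $J\le L/2$ on meshes with at most $c_0L^3$ vertices, the differential order determines the cost of exactness up to constants.

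We have not optimized the constants in Theorem 2. We leave open the case $J>L/2$, and whether $6L+O(1)$ samples can be combined with polynomially bounded weights on a mesh of size $O(L^2)$.

## Supplementary Material

### Coordinates

Represent a point of $\mathcal S^2$ by $(u,u')\in\mathbb C^2$ with $|u|^2+|u'|^2=1$, up to a common phase. With $v=\bar u$ and $v'=\bar u'$,
$$x+iy=2uv',\qquad x-iy=2u'v,\qquad z=u'v'-uv,\qquad 1=uv+u'v'.$$
The north pole is $u=0$ and the south pole is $u'=0$.

A *form of bidegree $(d,d')$* is a polynomial in four independent variables that is homogeneous of degree $d$ in $(u,u')$ and of degree $d'$ in $(v,v')$. By the formulas above, restriction maps the forms of bidegree $(d,d)$ onto $\Pi_d$. Both spaces have dimension $(d+1)^2$, so we identify them. Divisibility always refers to $\mathbb C[u,u',v,v']$. Coprime forms have finitely many common zeros in $\mathbb P^1\times\mathbb P^1$, and hence on the sphere.

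We call the following irreducible forms *special*:
$$u,\quad u',\quad v,\quad v',\quad\text{and}\quad C_\xi=uv-\xi u'v'\quad(\xi\in\mathbb C\setminus\{0\}).$$
On the sphere, each of the first four vanishes at one pole only. The form $C_\xi$ vanishes on a circle of latitude if $\xi>0$, and nowhere otherwise. Every circle of latitude arises in this way.

The monomials $m_{pq}=u^pu'^{L-p}v^qv'^{L-q}$, with $0\le p,q\le L$, form a basis of $\Pi_L$. They satisfy $m_{pq}\circ Z(\gamma)=e^{i(p-q)\gamma}m_{pq}$. Thus $\kappa_j(m_{pq})$ equals $\kappa(m_{pq})$ if $p-q=j$, and is zero otherwise.

For $\kappa\neq0$ we have
$$\operatorname{ord}\kappa=\max_{\kappa(m_{pq})\ne0}\min(p+q,\ 2L-p-q)\le L.\tag{3}$$
Indeed, $m_{pq}$ vanishes to order $p+q$ at $n$ and to order $2L-p-q$ at $-n$, so the order is at least the maximum. Conversely, in the coordinate $\zeta=u/u'$, the coefficient of $m_{pq}$ in $s$ is
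$$\frac1{p!\,q!}\,\partial_\zeta^p\partial_{\bar\zeta}^q\left[(1+|\zeta|^2)^Ls\right](0).$$
This is a PDO of order $p+q$ at $n$. By symmetry it is also a PDO of order $2L-p-q$ at $-n$. Choosing the better pole for each coefficient proves (3).

Since $m_{qq}$ is positive off the poles, taking $q=\lfloor L/2\rfloor$ shows that a nonnegative measure with mass off the poles has order at least $L-1$.

### Three Lemmas

**Lemma 1** *Suppose that a layer realizes $\kappa$ with $N\ge2J+1$. For every vertex $P$, each $\kappa_j$ is a linear combination of evaluations at points of $\bar P^{-1}S_P$.*

*Proof.* Apply (1) to $s\circ\bar P^{-1}$. This gives
$$\sum_{|j|\le J}e^{2\pi ijl/N}\kappa_j(s)=\sum_{Q\in S_P}W(P,l,Q)\,s(\bar P^{-1}Q).$$
The frequencies are distinct modulo $N$, so we can invert the discrete Fourier transform in $l$. ∎

For a finite set $S\subset\mathcal S^2$, let $I_a(S)$ be the subspace of $\Pi_a$ that vanishes on $S$. Let $h_a(S)\le|S|$ be its codimension.

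**Lemma 2** *Suppose that $I_a(S)\ne0$, and let $F$ be the greatest common divisor of its elements. Then $F$ has bidegree $(e,e)$ for some $e\le a$, and the following hold.*

*(i) $h_a(S)\ge e(2a+2-e)$.*

*(ii) If $Q\in S$ and $F(Q)\ne0$, some $\ell_Q\in\Pi_{2a}$ equals $1$ at $Q$ and vanishes on $S\setminus\{Q\}$.*

*(iii) Every special factor of $F$ vanishes at no fewer than $a+1-\lfloor\sqrt{|S|}\rfloor$ points of $S$.*

*Proof.* Complex conjugation of functions preserves $I_a(S)$. On forms, it conjugates the coefficients and exchanges $(u,u')$ with $(v,v')$. So the two degrees of $F$ are equal.

(i) We have $I_a(S)\subset F\,\Pi_{a-e}$. Hence $h_a(S)\ge(a+1)^2-(a-e+1)^2$.

(ii) Put $d=a-e$. If $d=0$, then $F\in I_a(S)$ and there is no such $Q$. Otherwise, choose a nonzero $f\in I_a(S)/F$. The multiples of each irreducible factor of $f$ form a proper subspace of $I_a(S)/F$. An element $g$ outside these finitely many subspaces is coprime to $f$.

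Let $Y\subset\mathbb P^1\times\mathbb P^1$ be the finite scheme $f=g=0$. It contains every point of $S$ at which $F\ne0$. Its twisted Koszul sequence is
$$0\to\mathcal O\to\mathcal O(d,d)^{\oplus2}\to\mathcal I_Y(2d,2d)\to0.$$
The Künneth formula gives $H^1(\mathcal O(d,d))=H^2(\mathcal O)=0$, so $H^1(\mathcal I_Y(2d,2d))=0$. Thus forms of bidegree $(2d,2d)$ take arbitrary values at the points of $Y$. Choose one that is nonzero at $Q$ and zero at the other points, multiply it by $F$, and normalize. The result lies in $\Pi_{2d+e}\subset\Pi_{2a}$.

(iii) Let a special form $C$ vanish at $t$ points of $S$. Put $b=\lfloor\sqrt{|S|}\rfloor$ and suppose that $b+t\le a$. We show that $C\nmid F$.

Since $(b+1)^2>|S|$, there is a nonzero $f_0\in I_b(S)$. Remove all factors $C$ from $f_0$. The quotient still vanishes on $S$, except possibly at those $t$ points. For each of them, multiply by the equation of a great circle through that point and the poles. Such an equation has the form $\alpha uv'+\bar\alpha u'v$ with $\alpha\ne0$, and it has no special factor.

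The product vanishes on $S$, and both of its degrees are at most $b+t\le a$. Multiplying by powers of $u+u'$ and $v+v'$ gives an element of $I_a(S)$ that is not divisible by $C$. ∎

**Lemma 3** *Let $\kappa$ have angular bandwidth at most $L/2$, and let $1\le T\le L$. Let $\mathcal G$ be a nonempty family of forms of bidegree $(T,T)$ such that:*

1. *$\kappa_j(Gh)=0$ for all $j$, all $G\in\mathcal G$ and all $h\in\Pi_{L-T}$;*
2. *no member of $\mathcal G$ is divisible by $u$, $u'$, $v$ or $v'$;*
3. *no $C_\xi$ divides all members of $\mathcal G$.*

*Then $\operatorname{ord}\kappa<12T$.*

*Proof.* By (3) we may assume that $L\ge12T$. Fix $j$ with $0\le j\le L/2$. Negative $j$ is treated by exchanging $(u,u')$ with $(v,v')$. Put
$$E=L-j\ge6T,\qquad y_q=\kappa(m_{q+j,q})\quad(0\le q\le E).$$

*Step 1: recurrences.* Write $G=\sum g_{pq}u^pu'^{T-p}v^qv'^{T-q}$ and fix $b$ with $|b|\le T$. In assumption 1, take for $h$ the monomial with exponent $t+j-b$ in $u$ and exponent $t$ in $v$. This gives
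$$\sum_qg_{q+b,q}\,y_{q+t}=0\qquad\text{if }0\le t\le L-T\text{ and }b-j\le t\le E-T+b.\tag{4}$$
The sum runs over the $q$ with $0\le q\le T$ and $0\le q+b\le T$. In particular, (4) holds for every $b$ when $T\le t\le E-2T$.

*Step 2: the middle of the sequence vanishes.* Let $d_{G,b}(\xi)=\sum_qg_{q+b,q}\xi^q$, which has degree at most $T$. Setting $u'=v'=1$ and $v=\xi/u$ turns $G$ into $\sum_bu^bd_{G,b}(\xi)$. A nonzero common root $\xi$ of all the $d_{G,b}$ would therefore make $C_\xi$ divide every $G$. By assumption 3, their greatest common divisor is $\xi^r$ for some $r\le T$.

Write $\xi^r=\sum B_{G,b}\,d_{G,b}$. We may take $\deg B_{G,b}\le T$. To see this, fix one nonzero $d_{G,b}$ and reduce all the other multipliers modulo it. The identity then bounds the degree of the remaining multiplier by $T$.

The corresponding combination of shifts of (4) gives $y_{r+t}=0$ for $T\le t\le E-3T$. Hence
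$$y_q=0\qquad(2T\le q\le E-3T).\tag{5}$$
This block contains at least $T+1$ indices.

*Step 3: high angular frequencies vanish.* Suppose that $j>T$. Then (4) holds throughout $0\le t\le E-T+b$. Fix $G\in\mathcal G$.

Since $v\nmid G$, some $g_{b,0}$ is nonzero. For this $b$, relation (4) expresses $y_t$ through at most $T$ subsequent terms. Descending from (5) gives $y_q=0$ for all $q<2T$.

Since $u'\nmid G$, some $g_{T,q_0}$ is nonzero. For $b=T-q_0$, relation (4) expresses $y_{t+q_0}$ through at most $T$ preceding terms, and it is valid up to $t+q_0=E$. Ascending from (5) gives $y_q=0$ for all $q>E-3T$. Thus $\kappa_j=0$.

*Step 4: the order.* If $y_q\ne0$, then $j\le T$, and either $q<2T$ or $E-q<3T$. The contribution of this term to (3) is
$$\min\big(j+2q,\ j+2(E-q)\big)<7T.\qquad∎$$

### Proof of Theorem 1

Since $D$ has order at most $k$, we have $\kappa(m_{pq})=0$ for $p+q>k$. So $J\le k$, and $\kappa_k$ is a nonzero multiple of the functional $\lambda$ that extracts the coefficient of $m_{k0}$. By Lemma 1,
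$$\lambda(s)=c\,s(n)+\sum_{Q\in X}c_Qs(Q),\tag{6}$$
where $X\subset\bar P^{-1}S_P\setminus\{n\}$ and every $c_Q$ is nonzero.

For $h\in\Pi_{L-1}$, the form $uvh$ vanishes at $n$ and satisfies $\lambda(uvh)=0$. Therefore
$$\sum_{Q\in X}c_Q|u(Q)|^2h(Q)=0\qquad(h\in\Pi_{L-1}),\tag{7}$$
and all coefficients in (7) are nonzero.

Put $a=\lfloor(L-1)/2\rfloor$. Applying (7) to products of two elements of $\Pi_a$ shows that the image of $\Pi_a$ in $\mathbb C^X$ is orthogonal to itself under a nondegenerate bilinear form. Hence
$$|X|\ge2h_a(X).$$
Since $2a+1\ge L-1$, it suffices to prove
$$h_a(X)\ge(k+1)(2a+1-k).\tag{8}$$

If $I_a(X)=0$, then $h_a(X)=(a+1)^2$, and (8) follows from $(a-k)^2\ge0$. Otherwise, take $F$ and $e$ from Lemma 2. The form $F$ vanishes on all of $X$, because any $\ell_Q$ from Lemma 2(ii) would violate (7).

We claim that $e\ge k+1$. Suppose that $e\le k$, and write $F=v^rF_1$ with $v\nmid F_1$. Since $n\notin X$, the form $F_1$ also vanishes on $X$. Setting $v=0$ and $u'=v'=1$ turns $F_1$ into a nonzero polynomial in $u$. Let $\alpha u^\sigma$ be its lowest term, so that $\sigma\le e\le k$. Because $L\ge2k$, we can define
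$$f=F_1\,u^{k-\sigma}\,u'^{\,L-e-k+\sigma}\,v'^{\,L-e+r}\in\Pi_L.$$
Under the same substitution, the lowest term of $f$ is $\alpha u^k$. So $f(n)=0$ and $\lambda(f)=\alpha\neq0$. As $f$ vanishes on $X$, this contradicts (6).

Thus $k+1\le e\le a$. The function $t\mapsto t(2a+2-t)$ increases on $[0,a+1]$, so Lemma 2(i) gives (8).

Finally, $m_{20}=\left(\frac{x+iy}2\right)^2\left(\frac{1+z}2\right)^{L-2}$. For the filter (2), this gives $\kappa(m_{20})=(w_4-w_6+iw_5)/2$. Anisotropy therefore implies $\kappa_2\ne0$. ∎

### Proof of Theorem 2

Call a vertex $P$ *sparse* if $|S_P|<kL/72$. If no vertex is sparse, both claims hold. So assume that one is, which implies $1\le k\le L$. Put $a=\lfloor L/3\rfloor$, so that $a+1>L/3$.

*Step 1: a curve of low degree.* Fix a sparse vertex $P$ and let $S=\bar P^{-1}S_P$. Since $|S|<L^2/72<(a+1)^2$, we have $I_a(S)\ne0$. Let $F_P$ be its greatest common divisor, of bidegree $(e_P,e_P)$. By Lemma 2(i),
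$$e_P\le\frac{|S|}{a+1}<\frac k{24}.\tag{9}$$
By Lemma 2(iii), the number of points of $S$ at which a special factor of $F_P$ vanishes is greater than
$$L/3-L/8>L/5.\tag{10}$$

*Step 2: the weights lie on this curve or at the poles.* By Lemma 1, write $\kappa_j(s)=\sum_{Q\in S}c_{j,Q}s(Q)$. Let $Q\in S$ be a point other than a pole, with $F_P(Q)\ne0$. We show that $c_{j,Q}=0$.

Let $C_\xi$ define the circle of latitude through $Q$. It does not divide $F_P$, so some $f\in I_a(S)$ is coprime to it. This $f$ has finitely many zeros on the circle. Choose $\gamma$ with $f(Z(\gamma)Q)\ne0$.

Take $\ell_Q\in\Pi_{2a}$ from Lemma 2(ii). Since $3a\le L$, the following products lie in $\Pi_L$, and
$$c_{j,Q}\,f(Z(\gamma)Q)=\kappa_j\big((f\circ Z(\gamma))\,\ell_Q\big)=e^{ij\gamma}\,\kappa_j\big(f\cdot(\ell_Q\circ Z(-\gamma))\big)=0.$$
The last equality holds because $f$ vanishes on $S$. Hence $c_{j,Q}=0$.

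If $e_P$ were zero, all weights would lie at the poles, giving $k=0$. So $e_P\ge1$, and (9) gives $L\ge k>24$. Each of $u,u',v,v'$ has only one zero on the sphere, so by (10) none of them divides $F_P$.

*Step 3: a common circle.* Let $T=1+\max e_P$, the maximum being over all sparse vertices. By (9),
$$T\le2\max e_P<k/12.$$
The form $x=uv'+u'v$ vanishes at both poles and has no special factor. For each sparse $P$, put
$$G_P=F_P\,x^{T-e_P}.$$
By Step 2, $G_P$ vanishes at every point that carries a nonzero weight $c_{j,Q}$ in the representation obtained from $P$. So the family $\{G_P\}$ satisfies assumptions 1 and 2 of Lemma 3.

Since $k>12T$, assumption 3 must fail. Thus a single $C_\xi$ divides every $G_P$, and hence every $F_P$. By (10), it vanishes at more than $L/5$ points of each set $\bar P^{-1}S_P$. Its zero set is therefore a circle of latitude, at some distance $r\in(0,\pi)$ from $n$. Rotating by $\bar P$ proves (a).

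*Step 4: counting.* We use the following theorem of Clarkson et al. (1990). There is an absolute constant $C_0$ such that, among any $M$ points on a two-dimensional sphere, at most $C_0M^{4/3}$ ordered pairs are at any prescribed positive distance.

By (a), the number of sparse vertices is at most $5C_0|\Omega|^{4/3}/L$. With $c_0=(10C_0)^{-3}$ and $|\Omega|\le c_0L^3$, this is at most $|\Omega|/2$. ∎

### Proofs of Theorem 3, Corollary 1 and Proposition 1

We use three elementary facts.

- **(F1)** On a great circle, an element of $\Pi_L$ is a trigonometric polynomial of degree at most $L$. It is therefore determined there by any $2L+1$ values.
- **(F2)** If a smooth function on a surface vanishes on $k+1$ smooth curves through $P$ with distinct tangent lines, then its derivatives of order at most $k$ vanish at $P$. Otherwise its lowest Taylor term would be a nonzero binary form of degree at most $k$ vanishing on $k+1$ lines.
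- **(F3)** An element of $\Pi_L$ that vanishes on $L+1$ distinct great circles is zero. Indeed, a generic great circle meets them in $2L+2$ points, and (F1) applies.

*Proof of Theorem 3.* Let $B=\lceil\sqrt{2k+2}\,\rceil$. The number of coprime pairs in $\{1,\dots,B\}^2$ is at least
$$B^2\Big(1-\sum_{p\text{ prime}}p^{-2}\Big)\ge B^2/2\ge k+1.$$
Fix $k+1$ such pairs $(a,b)$.

A vertex $P$ comes from a point of some face with nonnegative integer barycentric coordinates $(\nu_1,\nu_2,\nu_3)$ summing to $\nu$. Relabel so that $\nu_1\ge\nu/3=4LB$. For each chosen pair, the points
$$\big(\nu_1-t(a+b),\ \nu_2+ta,\ \nu_3+tb\big),\qquad t=0,\dots,2L,$$
lie in that face. Let $S_P$ be the set of all their projections. It has $2(k+1)L+1$ points, with $2L+1$ on each of $k+1$ distinct great circles through $P$.

If $s\in\Pi_L$ vanishes on $S_P$, then by (F1) and (F2) its derivatives of order at most $k$ vanish at $P$. By linear algebra, each functional $s\mapsto D(s\circ R_{P,l})(n)$ is a combination of evaluations on $S_P$. This gives (1). Since $\Omega_\nu=-\Omega_\nu$, the stencil $S_P\cup S_{-P}$ serves every filter of order at most $k$.

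A face also contains $L+1$ parallel lattice lines with at least $2L+1$ points each. By (F1) and (F3), the mesh determines every signal in $\Pi_L$. ∎

*Proof of Corollary 1.* The lower bound follows from Theorem 2(b). For $k\ge1$, the mesh of Theorem 3 has at most $C_1kL^2$ vertices, with $C_1$ absolute. If $k\le c_0L/C_1$, this mesh is admissible and gives the upper bound.

Otherwise, choose $(L+1)^2$ points whose evaluations form a basis of the dual of $\Pi_L$. This mesh is admissible for large $L$. It realizes every filter with at most $(L+1)^2\le(4C_1/c_0)\,kL$ samples per vertex. ∎

*Proof of Proposition 1.* It suffices to show that the derivatives vanish when the samples do. By the bound on the angular degree, $f$ then vanishes on the whole fibre above each $Q\in S_P$.

Take one of the $k+1$ great circles, and let $U(t)$ be the rotation by $t$ about its axis. For any frame $R$ above $P$, the function $t\mapsto f(U(t)R)$ is a trigonometric polynomial of degree at most $L$ with $2L+1$ distinct zeros. So $f$ vanishes on all frames above the circle.

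Choose a smooth trivialization $(Q,\gamma)$ of the frames near $P$. For each $\gamma$, (F2) shows that the derivatives in $Q$ of order at most $k$ vanish at $(P,\gamma)$. Differentiating these identities in $\gamma$ gives the mixed derivatives. ∎

### Proof of Theorem 4

Let $K=3(2L+1)$. Normalize the integer vectors
$$(p,q,1),\quad 1\le p\le K,\ 1\le q\le2K^2,\qquad\text{and}\qquad(a,-1,b),\quad1\le a\le K,\ 1\le b\le K^2.$$
This gives $3K^3$ distinct points of the sphere, no two of them antipodal. Join two points when they are orthogonal. Each $(a,-1,b)$ is orthogonal to the $K$ vectors $(p,ap+b,1)$, so the graph has at least $K^4$ edges.

Repeatedly delete a vertex of degree less than $K/3$. Deleting all vertices in this way would remove fewer than $K^4$ edges, so a nonempty set $\Omega$ remains. It has at most $3K^3=81(2L+1)^3$ points.

Every $P\in\Omega$ has at least $2L+1$ points of $\Omega$ on the great circle orthogonal to $P$. By (F1), any $2L+1$ of them linearly determine the average of $s\in\Pi_L$ over that circle. This average equals $\kappa(s\circ R_{P,l})$ for every $l$, which gives (1).

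If $s$ vanishes on $\Omega$, it vanishes on $|\Omega|\ge2L+2$ distinct great circles. By (F3), $s=0$. ∎

### Proof of Proposition 2

Let $K=4L+2$ and $P(\alpha,\beta)=(\sin\beta\cos\alpha,\sin\beta\sin\alpha,\cos\beta)$. Take the mesh of all $P(\alpha,\beta)$ with $\alpha,\beta\in(2\pi/K)\mathbb Z$. For $s\in\Pi_L$, the function $g(\alpha,\beta)=s(P(\alpha,\beta))$ has trigonometric degree at most $L$ in each variable.

If $\phi$ has trigonometric degree at most $d$ and $H\ge2d+1$, then
$$\phi^{(r)}(0)=\frac1H\sum_{t=0}^{H-1}\phi(2\pi t/H)\sum_{|m|\le d}(im)^re^{-2\pi imt/H}.\tag{11}$$
The absolute values of these weights sum to at most $(2d+1)d^r$.

At a vertex other than a pole, apply (11) to $g(\alpha+t,\beta)$ and $g(\alpha,\beta+t)$ with $d=L$ and $H=2L+1$. Apply it also to $g(\alpha+t,\beta+t)$ with $d=2L$ and $H=K$. All the nodes are mesh points, and there are at most $1+2L+2L+(K-1)=8L+2$ of them. We obtain all first and second derivatives of $g$, with weight sums $O(L^3)$.

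In the chart of (2), the Christoffel symbols vanish at the origin. So the chart derivatives are components of the gradient and the covariant Hessian. In the orthonormal frame along the coordinate lines, these components are
$$g_\beta,\qquad\frac{g_\alpha}{\sin\beta},\qquad g_{\beta\beta},\qquad\frac{g_{\alpha\beta}-\cot\beta\,g_\alpha}{\sin\beta},\qquad\frac{g_{\alpha\alpha}}{\sin^2\beta}+\cot\beta\,g_\beta.$$
Since $1/|\sin\beta|=O(L)$, the weight sums are $O(L^5)$ in every orthonormal frame.

At a pole, apply (11) with $d=L$ and $H=2L+1$ along three meridian great circles of the mesh whose mutual angles are bounded below. This uses at most $6L+1$ samples, with weight sums $O(L^3)$.

Now let $s$ be smooth, and let $s_L\in\Pi_L$ be its truncated harmonic expansion. The layer is exact on every rotation of $s_L$. The error is therefore $O(L^5\|s-s_L\|_{C^2})$, uniformly in $R$, $P$ and $l$. For smooth $s$, the norm $\|s-s_L\|_{C^2}$ decays faster than every power of $1/L$. ∎
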